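# The maximal probability of attaining a target prior to extinction is not achieved for Gaussian walks with a bounded convex target and cemetery in dimension two or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a random walk in $\mathbb R^d$, $d\ge2$, with standard Gaussian noise and an additive control in the Euclidean ball of radius $\rho>0$. The objective is to hit a target set before a cemetery set. Suppose that the two sets are bounded, have positive volume, and can be separated by a hyperplane. We prove that no policy is optimal at any initial state outside them, even with randomization and memory. Every thrifty policy escapes to infinity with positive probability, and this probability tends to one on average over a half-space. From a given initial state, every $\varepsilon$-optimal policy travels to distance $(1-o(1))(2\rho)^{-1}\log(1/\varepsilon)$ with probability bounded away from zero as $\varepsilon\to0$.

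## 1. Introduction

A policy for an undiscounted control problem can lose value in two ways. It can take an action that fails to attain the maximum in the Bellman equation, or it can postpone collecting its reward forever. Following Dubins and Savage [1976], a policy that avoids the first loss is called *thrifty*, and one that avoids the second is called *equalizing*. A policy is optimal exactly when it is both; see also [Karatzas and Sudderth, 2010].

Chatterjee, Cinquemani and Lygeros [2011] developed this theory for the probability of hitting a target before a cemetery. Their Theorem 2.10 gives an optimal deterministic stationary policy for strongly Feller models with compact, upper hemicontinuous, weakly measurable action sets. It assumes that *every* Markov policy hits one of the two sets almost surely. Their running example is a scalar controlled Gaussian walk with a bounded safe set. The termination hypothesis fails in the equally natural situation where the cemetery is bounded instead, as when a vehicle must reach a destination while avoiding an obstacle. The vehicle could wander off forever, but it gains nothing by doing so, and it can always be steered back. One might therefore expect the hypothesis to be removable for this model.

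Some hypothesis is known to be needed in general. Countable models without optimal policies are classical [Ornstein, 1969; Brožek, 2011, Example 1]. The closest examples that we know are the one-counter decision processes of Brázdil et al. [2010, 2013], which are homogeneous in the counter. These are particular transition structures, built so that delay pays. On the positive side, Brožek [2011] proves existence in countable models where only finitely many values exceed each positive level. Tkachev et al. [2017] discuss existence criteria on Borel spaces. We know of no earlier result that decides attainment for a Gaussian walk with a bounded target and a bounded cemetery.

We show that for this walk, with controls in a ball and in every dimension $d\ge2$, attainment fails for *every* pair of disjoint bounded convex sets of positive volume, every control bound, and every initial state outside the two sets. Convexity can be replaced by a weaker reflection condition. For two balls, the success probability of any feedback read off from the Bellman equation has spatial average zero, although the value at infinity can be arbitrarily close to one. We also bound from below the distance that nearly optimal policies must travel.

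The proof compares the value function with its mirror image. We show that their difference decays as fast as a positive supersolution can, including the polynomial factor. This forces all nearly maximizing actions to point almost directly away from both sets, in a mean-square sense. Several tools are borrowed:

- the two-point comparison underlying polarization [Baernstein and Taylor, 1976];
- the Gaussian case of the Harnack inequality of Wang [1997];
- a change of measure in the manner of Kabanov, Liptser and Shiryaev [1977].

Lower bounds on the decay of positive supersolutions have elliptic counterparts in [Arapostathis et al., 2019; Rossi, 2021].

The results are stated in §2 and illustrated in §3. Their proofs occupy §4, and §5 records the cases left open.

## 2. Main Results

### §2.1. Preliminaries

Let $d\ge2$ and $\rho>0$, and let $B_R$ be the closed ball of radius $R$ about the origin of $X=\mathbb R^d$. Consider
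$$x_{t+1}=x_t+a_t+\xi_t,\qquad a_t\in A:=B_\rho, \tag{2.1}$$
where the $\xi_t$ are independent standard Gaussian vectors. We write $\gamma$ for their density and $P\psi(y):=\int\gamma(z-y)\psi(z)\,dz$. This model is strongly Feller.

Let $O$ be the target, $K\supseteq O$ the safe set, $Z:=X\setminus K$ the cemetery, and $S:=O\cup Z$. Let $T$ be the first hitting time of $S$, and let $\Pi$ be the class of all randomized history-dependent policies. Define
$$V(\pi,x):=\mathsf P^\pi_x(T<\infty,\ x_T\in O),\qquad V^\star(x):=\sup_{\pi\in\Pi}V(\pi,x). \tag{2.2}$$

**2.3. Assumption.**

(i) $O$ and $Z$ are disjoint bounded Borel sets of positive Lebesgue measure.

(ii) There is an open half-space $H$, with reflection $\sigma$ in its boundary, such that
$$\mathbf 1_O(x)\le\mathbf 1_O(\sigma x)\quad\text{and}\quad\mathbf 1_Z(\sigma x)\le\mathbf 1_Z(x)\qquad\text{for all }x\in H.$$
At least one of these inequalities is strict on a set of positive measure.

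Given (i), condition (ii) holds whenever a hyperplane weakly separates $O$ from $Z$: take $H$ on the side of $Z$. Since (2.1) is translation invariant, we place the origin on $\partial H$.

As recalled in Lemma 4.1, the Bellman equation needs no termination hypothesis:
$$V^\star(x)=\max_{a\in A}PV^\star(x+a),\qquad x\in K\setminus O. \tag{2.4}$$

**2.5. Definition.** The *gap* of an action $a$ at $x\in K\setminus O$ is
$$\Gamma(x,a):=V^\star(x)-PV^\star(x+a)\ge0.$$
An action with zero gap is *conserving*. A policy $\pi$ is *thrifty* at $x$ if, $\mathsf P_x^\pi$-almost surely, all its actions before time $T$ are conserving. It is *terminating* if $T<\infty$ almost surely from every initial state.

This is the characterization of thrift in [Chatterjee et al., 2011, Theorem 2.18]. We write $f^\infty$ for the stationary policy given by a Borel selector $f$.

### §2.2. Nonexistence of Optimal Policies

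**2.6. Theorem.** *Let $d\ge2$ and $\rho>0$, and suppose that Assumption 2.3 holds. Then:*

*(i) The limit $\lambda:=\lim_{|x|\to\infty}V^\star(x)$ exists and is positive.*

*(ii) There is a Borel function $p:X\to[0,1]$, positive on $K\setminus O$, with*
$$\lim_{R\to\infty}\frac1{|H\cap B_R|}\int_{H\cap B_R}p(x)\,dx=1, \tag{2.7}$$
*such that every policy $\pi$ that is thrifty at $x\in K\setminus O$ satisfies*
$$\mathsf P^\pi_x(T=\infty)\ge p(x)\qquad\text{and}\qquad V(\pi,x)\le V^\star(x)-\lambda p(x).$$

*(iii) $V(\pi,x)<V^\star(x)$ for every $\pi\in\Pi$ and every $x\in K\setminus O$.*

### §2.3. Nearly Optimal Policies and Neighboring Systems

The same function $p$ gives a lower bound on the loss of an arbitrary policy.

**2.8. Theorem.** *Under the hypotheses of Theorem 2.6, for all $\pi\in\Pi$, $x\in K\setminus O$ and $R\ge1$,*
$$V^\star(x)-V(\pi,x)\ \ge\ R^{-d-1}e^{-2\rho R}\Big(p(x)-\mathsf P^\pi_x\big(\sup_{t<T}|x_t|>R\big)\Big).$$
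*Consequently, if $V(\pi_\varepsilon,x)\ge V^\star(x)-\varepsilon$ and $0<\kappa<1/(2\rho)$, then*
$$\liminf_{\varepsilon\downarrow0}\ \mathsf P^{\pi_\varepsilon}_x\Big(\sup_{t<T}|x_t|>\kappa\log\frac1\varepsilon\Big)\ge p(x).$$

The next proposition follows from standard arguments. It shows how close these models are to ones in which an optimal policy exists.

**2.9. Proposition.** *Suppose that Assumption 2.3(i) holds.*

*(i) For (2.1), $V^\star(x)$ is the supremum of $V(\pi,x)$ over terminating deterministic stationary policies.*

*(ii) If (2.1) is replaced by $x_{t+1}=\alpha x_t+a_t+\xi_t$ with $\alpha\ge0$ and $\alpha\ne1$, then some deterministic stationary policy is optimal at every state.*

## 3. Discussion and Examples

### §3.1. The termination hypothesis

The separating hyperplane theorem, Theorem 2.6 and Proposition 2.9(ii) give the following classification.

**3.1. Corollary.** *Let $d\ge2$, $\rho>0$ and $\alpha\ge0$. Let $O$ and $Z$ be disjoint bounded convex Borel sets with nonempty interiors, and let $x\notin O\cup Z$. The system $x_{t+1}=\alpha x_t+a_t+\xi_t$, $|a_t|\le\rho$, has a policy that is optimal at $x$ if and only if $\alpha\ne1$.*

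By Proposition 2.9(i), the hypothesis that all Markov policies terminate cannot be weakened to the hypothesis that terminating stationary policies approach the value. This remains so with linear dynamics, convex target and cemetery, and a smooth, everywhere positive transition density.

### §3.2. Two balls

Without a cemetery, steering toward the origin reaches $O$ almost surely and is optimal. An arbitrarily small obstacle changes the picture.

**3.2. Corollary.** *For (2.1) with $d\ge2$, let $O$ and $Z$ be disjoint balls of positive radii. Every Borel selector $f$ that attains the maximum in (2.4) satisfies*
$$\lim_{R\to\infty}\frac1{|B_R|}\int_{B_R}V(f^\infty,x)\,dx=0.$$
*The corresponding average of $V^\star$ tends to $\lambda$. Moreover, $\lambda\to1$ as the radius of $Z$ tends to zero, with $O$ and the center of $Z$ fixed.*

### §3.3. The mechanism

A formal continuous-time calculation explains the argument; it is not used in the proofs. Running away from radius $r$ risks hitting $S$ with probability of order $\varphi=r^{1-d}e^{-2\rho r}$. This suggests that $h:=V^\star\circ\sigma-V^\star$ is at most of order $\varphi$.

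On the other hand, far out in $H$ the function $h$ is positive and satisfies $\frac12\Delta h\le\rho|\nabla h|$. Hence $\Delta\sqrt h\le\rho^2\sqrt h$, which makes $h$ at least of order $\varphi$. The two bounds agree, leaving room for only a finite total deviation of the feedback from the outward direction. In discrete time we use $h^{1/3}$ in place of $\sqrt h$, because the cube root displays this deviation explicitly.

## 4. Proofs

We write $V=V^\star$, $r=|x|$, $\langle x\rangle=\max\{1,|x|\}$ and $\hat x=x/|x|$, with $\hat0$ an arbitrary unit vector. Put
$$\varphi(x):=\langle x\rangle^{1-d}e^{-2\rho|x|},\qquad\mu(dx):=\langle x\rangle^{1-d}dx,$$
and write $\varphi(R)$ for the value of $\varphi$ at radius $R$. Positive constants $c,C$ may change from line to line. They depend only on the model and on parameters that have been fixed.

The *inward walk* and the *outward walk* are (2.1) with $a_t=-\rho\hat x_t$ and $a_t=\rho\hat x_t$, respectively. They are not stopped at $S$.

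### §4.1. The value function at infinity

This subsection uses only Assumption 2.3(i). Its first lemma is standard positive dynamic programming [Blackwell, 1967]. That lemma and its proof also apply to the systems of Proposition 2.9(ii), with $\alpha x+a$ in place of $x+a$.

**4.1. Lemma.** *The function $V$ is Borel and satisfies (2.4), and $0<V<1$ off $S$. A conserving Borel selector exists. Under every policy, $V(x_{t\wedge T})$ is a supermartingale, $|x_t|\to\infty$ almost surely on $\{T=\infty\}$, and*
$$V(x)-V(\pi,x)=\mathsf E^\pi_x\sum_{t<T}\Gamma(x_t,a_t)+\lim_{n\to\infty}\mathsf E^\pi_x[V(x_n);T>n]. \tag{4.2}$$

*Proof.* The iterates
$$v_0=\mathbf 1_O,\qquad v_{n+1}(x)=\mathbf 1_O(x)+\mathbf 1_{K\setminus O}(x)\max_{a\in A}Pv_n(x+a)$$
increase to a Borel function $v\le1$. The functions $Pv_n$ and $Pv$ are continuous, so $Pv_n\to Pv$ locally uniformly by Dini's theorem. Thus $v$ solves (2.4).

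A continuous function on $X\times A$ has a Borel selector of maximizers [Aliprantis and Border, 2006, Theorem 18.19]. Hence $v_n$ is the probability of success within $n$ steps under some Markov policy, and $v\le V$. Under any policy $v(x_{t\wedge T})$ is a nonnegative supermartingale, so $v\ge V$. Since $O$ and $Z$ have positive measure, $0<PV<1$.

Telescoping the expected increments of $V(x_{t\wedge T})$ gives (4.2). Finally, from a fixed ball the probability of entering $S$ at the next step is bounded below, uniformly in the action. By the conditional Borel–Cantelli lemma, each ball is almost surely visited finitely often on $\{T=\infty\}$. ∎

For $b\in C^2(X)$ let $\|b\|:=\sup\big(|b|+\langle x\rangle|\nabla b|+\langle x\rangle^2|\nabla^2b|\big)$, and let $\partial_rb:=\hat x\cdot\nabla b$.

**4.3. Lemma.** *Fix $\beta,\kappa,k\in\mathbb R$ and let $F(x)=\langle x\rangle^{-k}e^{-\kappa|x|}$. For $r\ge4$,*
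$$\frac{P(Fb)(x+\beta\hat x)}{F(x)}=e^{\kappa^2/2-\kappa\beta}\Big[b+(\beta-\kappa)\partial_rb+\Big(k(\kappa-\beta)-\frac{\kappa(d-1)}2\Big)\frac br\Big](x)+O(\|b\|r^{-2}).$$

*Proof.* Write $v=\beta\hat x+\xi=s\hat x+v'$, where $\xi$ is standard Gaussian and $v'\perp\hat x$. On $\{|v|\le\sqrt r\}$,
$$|x+v|=r+s+\frac{|v'|^2}{2r}+O(|v|^3r^{-2}).$$
Taylor's formula therefore gives, on this event,
$$\frac{(Fb)(x+v)}{F(x)}=e^{-\kappa s}\Big[b(x)+\nabla b(x)\cdot v-\Big(\frac{\kappa|v'|^2}{2}+ks\Big)\frac{b(x)}r+O\Big(\|b\|\frac{1+|v|^4}{r^2}\Big)\Big].$$
For all $v$, the left side and the explicit terms on the right are bounded by $C\|b\|e^{C|v|}$. So the complementary event contributes $O(\|b\|r^{-2})$ to their expectations.

The weight $e^{-\kappa s}$ has mean $e^{\kappa^2/2-\kappa\beta}$. After normalization it shifts the mean of $s$ to $\beta-\kappa$ and leaves $v'$ a standard Gaussian vector in dimension $d-1$. Taking expectations proves the formula. ∎

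Take $\beta=\kappa=-\rho$, $k=0$ and $b=1$. We obtain $\eta>0$ and $r_0>\max\{1,\rho\}$, with $S\subseteq B_{r_0}$, such that
$$\mathsf E\,e^{\rho|x-\rho\hat x+\xi|}\le(1-\eta)e^{\rho|x|}\qquad\text{for }|x|\ge r_0. \tag{4.4}$$

**4.5. Lemma.** *Let $R\ge r_0$, start the inward walk outside $B_R$, and let $\theta_R$ be its hitting time of $B_R$. Then $\theta_R<\infty$ almost surely, and*
$$\mathsf E\,e^{3\rho(R-|x_{\theta_R}|)}\le C$$
*uniformly in $R$ and the initial state. In particular, there is a constant $L$ such that $\mathsf P(|x_{\theta_R}|\ge R-L)\ge1/2$.*

*Proof.* Summing (4.4) up to $\theta_R$ gives $\mathsf E_x\theta_R\le\eta^{-1}e^{\rho(|x|-R)}$. By the strong Markov property, the shell $\{R+j<|x|\le R+j+1\}$ is visited at most $Ce^{\rho j}$ times in expectation before $\theta_R$.

Since $|x_{t+1}|\ge|x_t|-\rho+\hat x_t\cdot\xi_t$, at each such visit the conditional expectation of $e^{3\rho(R-|x_{t+1}|)}$ is at most $Ce^{-3\rho j}$. Now sum over $j\ge0$. ∎

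**4.6. Lemma.** *The limit $\lambda=\lim_{|x|\to\infty}V(x)$ exists and is positive, and*
$$V(x)-V(\pi,x)=\mathsf E^\pi_x\sum_{t<T}\Gamma(x_t,a_t)+\lambda\,\mathsf P^\pi_x(T=\infty). \tag{4.7}$$
*For some constant $C_0$, the function $u:=V-\lambda+C_0\varphi$ is nonnegative and satisfies*
$$\sup_{R\ge0}\int_{R\le|x|\le R+1}\frac u\varphi\,d\mu<\infty.$$

*Proof. Step 1: the limit.* Fix $y\in X$. Starting from $x$, steer toward $y$ at full speed until the first time $\theta$ at which $|x_\theta-y|\le\rho$. By a translate of (4.4), the walk keeps returning to $y+B_{r_0}$ until time $\theta$. From that ball it enters $y+B_\rho$ in one step with probability at least $c$. Thus $\theta<\infty$, and the expected number of visits to $y+B_{r_0}$ before $\theta$ is bounded. Hence
$$\mathsf E\,e^{\rho|x_{n\wedge\theta\wedge T}-y|}\le e^{\rho|x-y|}+C,\qquad\text{so}\qquad\mathsf P(T\le\theta)\le Ce^{\rho(|x-y|-|y|)}.$$

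On $\{\theta<T\}$ we have $V(x_\theta)\ge PV(y)$. Take $y=x'+a$, where $x'\notin S$ and $a$ is conserving at $x'$. Optional stopping gives
$$V(x)\ge V(x')-Ce^{\rho(|x-x'|-|x'|)}.$$
So $|V(x)-V(x')|\le Ce^{-\rho R/2}$ whenever $|x|,|x'|\ge R>r_0$ and $|x-x'|\le R/2$.

Because $d\ge2$, any two points of $\{R\le|x|\le2R\}$ are joined within that shell by a bounded number of such steps. Summing over dyadic shells shows that $\lambda$ exists. Now (4.7) follows from (4.2).

For $R=r_0+L+1$ we have $V\ge PV\ge c$ on $\{R-L\le|x|\le R\}$. Lemma 4.5 and optional stopping give $V\ge c/2$ outside $B_R$. Thus $\lambda>0$.

*Step 2: nonnegativity.* Choose a smooth $b:X\to[1,2]$ equal to $2-r^{-1/2}$ for $r\ge2$. Lemma 4.3 with $(\beta,\kappa,k)=(\rho,2\rho,d-1)$ gives
$$P(\varphi b)(x+\rho\hat x)=\varphi(x)\Big(b(x)-\frac\rho2r^{-3/2}+O(r^{-2})\Big)\le(\varphi b)(x)$$
outside some ball containing $S$. The outward walk from $x$ therefore meets that ball with probability at most $C\varphi(x)$. Applying (4.7) to this policy gives $V(x)\ge\lambda-C_0\varphi(x)$. After increasing $C_0$, this holds on all of $X$.

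*Step 3: the integral bound.* It suffices to treat $R>r_0+L$. Start the inward walk uniformly on a sphere outside $B_R$, so large that $V\le\lambda+\varphi(R)$ on it. The law $\nu$ of $x_{\theta_R}$ is rotation invariant, and optional stopping gives $\int V\,d\nu\le\lambda+\varphi(R)$.

For $|y|\le R$ we have $\varphi(y)\le C\varphi(R)e^{3\rho(R-|y|)}$. Lemma 4.5 thus bounds both $\int\varphi\,d\nu$ and $\int u\,d\nu$ by $C\varphi(R)$.

Let $\nu'$ be the restriction of $\nu$ to $\{|y|\ge R-L\}$, which has mass at least $1/2$. On that set $PV\le V$ and $P\varphi\le C\varphi$, so $Pu\le u+C\varphi$. Consequently
$$\int u(z)\,(\gamma*\nu')(z)\,dz=\int Pu\,d\nu'\le C\varphi(R).$$
If $R\le|z|\le R+1$, rotation invariance gives $\nu'(z+B_{L+2})\ge cR^{1-d}$. Hence $(\gamma*\nu')(z)\ge cR^{1-d}$, and the bound follows. ∎

### §4.2. Nearly conserving actions point outward

We now use all of Assumption 2.3. Let $\ell$ be the signed distance to $\partial H$, so that $\ell$ is linear and $H=\{\ell>0\}$. For $0<\delta<1$ let
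$$\Lambda_\delta:=\{x:\ell(x)\ge\delta|x|\}.$$
Put $h:=V\circ\sigma-V$.

**4.8. Lemma.** *We have $h\ge0$ and $Ph>0$ on $H$. Moreover,*
$$h(x)+\Gamma(x,a)\ge Ph(x+a)\qquad\text{for }|x|>r_0,\ a\in A. \tag{4.9}$$

*Proof.* If $\psi$ is bounded and $\psi\circ\sigma=-\psi$, then
$$P\psi(y)=\int_H\gamma(z-y)\big(1-e^{-2\ell(y)\ell(z)}\big)\psi(z)\,dz. \tag{4.10}$$

We prove by induction that the iterates of Lemma 4.1 satisfy $v_n\circ\sigma\ge v_n$ on $H$. This holds for $n=0$ by assumption. If it holds for $n$, then $Pv_n\circ\sigma\ge Pv_n$ on $H$ by (4.10).

Let $x\in H$. If $\sigma x\in O$ or $x\in Z$, then $v_{n+1}(\sigma x)\ge v_{n+1}(x)$ trivially. Otherwise, Assumption 2.3(ii) shows that neither $x$ nor $\sigma x$ lies in $S$. Consider $y\in x+A$.

- If $y\in H$, then $\sigma y\in\sigma x+A$ and $Pv_n(\sigma y)\ge Pv_n(y)$.
- If $y\notin H$, then $|y-\sigma x|\le|y-x|$, so $y\in\sigma x+A$.

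This completes the induction, and $h\ge0$ on $H$.

Since $0<V<1$ off $S$, we have $h>0$ wherever an inequality in Assumption 2.3(ii) is strict. Thus (4.10) gives $Ph>0$ on $H$. Finally, (4.9) follows from $V(\sigma x)\ge PV(\sigma(x+a))$ and the definition of $\Gamma$. ∎

Define
$$h_1:=h\,\mathbf 1_{\{\ell\ge1\}},\qquad g:=(h_1/\varphi)^{1/3}.$$
Since $V\ge\lambda-C_0\varphi$, we have $h\le u\circ\sigma$. Lemma 4.6 and the inequality $g\le1+g^3$ give
$$\sup_{R\ge0}\int_{R\le|x|\le R+1}g\,d\mu<\infty. \tag{4.11}$$
We also introduce the positive linear operator
$$M\psi(x):=e^{-4\rho^2/9}\,\varphi(x)^{-1/3}\,P(\varphi^{1/3}\psi)\big(x-\tfrac\rho3\hat x\big).$$
It does not depend on the action, which enters the next estimate only through a scalar factor.

**4.12. Lemma.** *Fix $\delta\in(0,1)$. For all $x\in\Lambda_\delta$ with $r$ sufficiently large, and all $a\in A$,*
$$g(x)^3+\frac{\Gamma(x,a)}{\varphi(x)}\ \ge\ (1-r^{-2})\,e^{|a-\rho\hat x|^2/4}\,\big(Mg(x)\big)^3.$$

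*Proof.* Put $y=x+a$ and $y'=x-\rho\hat x/3$. For large $r$ we have $\ell(x)\ge1$ and $\ell(y)\ge\log r$. By (4.9) and (4.10),
$$h_1(x)+\Gamma(x,a)\ge(1-r^{-2})Ph_1(y).$$
Hölder's inequality gives
$$\big(P(h_1^{1/3})(y')\big)^3\le Ph_1(y)\Big(\int\frac{\gamma(z-y')^{3/2}}{\gamma(z-y)^{1/2}}\,dz\Big)^2=Ph_1(y)\,e^{3|y-y'|^2/4}.$$
Combine these two estimates with
$$\tfrac34\big|a+\tfrac\rho3\hat x\big|^2+\tfrac14|a-\rho\hat x|^2=|a|^2+\tfrac13\rho^2\le\tfrac43\rho^2.\qquad∎$$

The next lemma shows that $M$ acts to first order as an inward translation by $\rho$. No term of the form $b/r$ appears, and this is where the exact power in $\varphi$ matters.

**4.13. Lemma.** *For $r\ge4$,*
$$Mb=b-\rho\,\partial_rb+O(\|b\|r^{-2}),\qquad M\langle\cdot\rangle=r-\rho+O(r^{-1}).$$
*If $b\in C^2(X)$ is nonnegative, has compact support, and vanishes on $B_{\rho+2}$, then $\int b\,Mg\,d\mu=\int g\,M^*b\,d\mu$, where*
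$$M^*b=b+\rho\,\partial_rb+O(\|b\|\langle x\rangle^{-2})\qquad\text{on }X.$$

*Proof.* The first formula is Lemma 4.3 with $(\beta,\kappa,k)=(-\rho/3,\,2\rho/3,\,(d-1)/3)$. The second follows on decreasing $k$ by one and taking $b=1$.

For the third, apply Fubini's theorem and substitute $x=y+\rho\hat y/3$. This radial shift preserves the measure $|x|^{1-d}dx$. We obtain $M^*b=e^{-2\rho^2/9}P(F\tilde b)/F$, where
$$F(y)=\langle y\rangle^{-2(d-1)/3}e^{2\rho|y|/3},\qquad\tilde b(y)=b\big(y+\tfrac\rho3\hat y\big)\Big(1+\frac\rho{3|y|}\Big)^{(d-1)/3}.$$
The function $\tilde b$ vanishes on $B_2$, and $\|\tilde b\|\le C\|b\|$. Up to errors $O(\|b\|r^{-2})$,
$$\tilde b=b+\frac\rho3\partial_rb+\frac{\rho(d-1)}{9r}b,\qquad\partial_r\tilde b=\partial_rb.$$
Lemma 4.3 with $(\beta,\kappa,k)=(0,\,-2\rho/3,\,2(d-1)/3)$ gives
$$M^*b=\tilde b+\frac{2\rho}3\partial_r\tilde b-\frac{\rho(d-1)}{9r}\tilde b+O(\|b\|r^{-2}).$$
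This proves the formula for $r\ge4$. On $B_4$ every term of the formula is $O(\|b\|)$. ∎

**4.14. Lemma.** *For every $\delta\in(0,1)$, the function $g$ is bounded below by a positive constant on $\Lambda_\delta$ outside some ball.*

*Proof.* Let $\delta'=\delta/3$ and $\Omega=\Lambda_{\delta'}\setminus B_{r_1}$, with $r_1\ge\delta'^{-2}$ large. Lemma 4.12, applied to a conserving action, gives
$$g\ge M'g\quad\text{on }\Omega,\qquad\text{where }M':=(1-r^{-2})M.$$
Also $h(x)\ge\min_{a\in A}Ph(x+a)$ on $\Omega$, by (4.9). Since $Ph$ is continuous and positive on $H$, the function $g$ has a positive lower bound on each bounded subset of $\Omega$.

Let $b$ be the product of $\ell(\hat x)-2\delta'+r^{-1/2}$ with a smooth nonnegative radial cutoff that is $0$ on $B_{r_1}$ and $1$ outside $B_{2r_1}$. Then $\|b\|<\infty$, and $b\le0$ outside $\Omega$. By Lemma 4.13 there is $r_2\ge2r_1$ such that, outside $B_{r_2}$,
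$$M'b=b+\frac\rho2r^{-3/2}+O(r^{-2})\ge b,\qquad M'\langle\cdot\rangle\le r-\frac\rho2.$$

Choose $c_0>0$ with $c_0b\le g$ on $B_{r_2}$, and put $\psi=c_0b-g$. This function is bounded above. It is nonpositive outside $\Omega\setminus B_{r_2}$, and $\psi\le M'\psi$ on $\Omega\setminus B_{r_2}$.

Suppose that $s:=\sup\psi/\langle\cdot\rangle$ is positive. At every point where $\psi>0$,
$$\frac{\psi(x)}{\langle x\rangle}\le\min\Big\{s\Big(1-\frac\rho{2r}\Big),\frac Cr\Big\}.$$
The supremum of the right side is strictly less than $s$, a contradiction. Thus $g\ge c_0b$ everywhere, and $g\ge c_0\delta'$ on $\Lambda_\delta\setminus B_{r_2}$. ∎

Call an action $a$ *cheap* at $x\notin S$ if
$$\Gamma(x,a)\le\varphi(x)\langle x\rangle^{-2}.$$
Conserving actions are cheap. Set $D:=4\rho^2$ on $B_{r_0}$, and elsewhere set
$$D(x):=\max\{|a-\rho\hat x|^2: a\text{ is cheap at }x\}.$$
Since $\Gamma$ is continuous for $|x|>r_0$ and $A$ is compact, $D$ is upper semicontinuous, and hence Borel.

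**4.15. Lemma.** *For every $\delta\in(0,1)$, $\int_{\Lambda_\delta}D\,d\mu<\infty$.*

*Proof.* Choose $r_3>\rho+2$ large. On $\Lambda_{\delta/2}\setminus B_{r_3}$ we have $g\ge c$. For a cheap action, the left side in Lemma 4.12 is therefore at most $g^3(1+Cr^{-2})$. Hence
$$Mg\le g\,(1+Cr^{-2})\,e^{-D/12}.$$
Because $D\le4\rho^2$ and $g\ge c$, it follows that
$$cD\le g-Mg+Cr^{-2}g\qquad\text{on }\Lambda_{\delta/2}\setminus B_{r_3}.$$

Choose a smooth $b_0:X\to[0,1]$ supported in this region, equal to $1$ on $\Lambda_\delta\setminus B_{2r_3}$, and depending only on $\hat x$ outside $B_{2r_3}$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R>2r_3$ put $b_R=b_0\,\zeta(r/R)$. The norms $\|b_R\|$ are bounded uniformly in $R$.

Integrating the last inequality against $b_R\,d\mu$ and using Lemma 4.13 gives
$$c\int b_RD\,d\mu\le\rho\int g\,|\partial_rb_R|\,d\mu+C\int g\,\langle x\rangle^{-2}d\mu.$$
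The last integral is finite by (4.11). Outside $B_{2r_3}$ we have $|\partial_rb_R|\le CR^{-1}\mathbf 1_{\{R\le r\le2R\}}$, so (4.11) also bounds the other integral uniformly in $R$. Let $R\to\infty$. ∎

### §4.3. Escape to infinity

Let $(Y_t)$ be the outward walk. For $m>0$ define
$$q_m(x):=\mathsf P\Big(Y_t\notin S\text{ for all }t,\ \ \sum_{t\ge0}D(Y_t)\le m\ \Big|\ Y_0=x\Big).$$
The function in Theorem 2.6 is
$$p(x):=\sup_{m\in\mathbb Q,\ m>0}e^{-m}q_m(x)^2.$$

**4.16. Lemma.** *The function $p$ satisfies (2.7) and is positive off $S$.*

*Proof. Step 1: the direction changes little.* We have
$$|Y_{t+1}|\ge|Y_t|+\rho+\hat Y_t\cdot\xi_t, \tag{4.17}$$
and the variables $\hat Y_t\cdot\xi_t$ are independent standard normals. So, as $|Y_0|=r\to\infty$, the probability that $|Y_t|\ge(r+\rho t)/2$ for all $t$ tends to one.

Moreover, $|\hat Y_{t+1}-\hat Y_t|\le2|\xi_t|/|Y_t|$. By symmetry, the conditional mean of $\hat Y_{t+1}-\hat Y_t$ is parallel to $\hat Y_t$. Since both are unit vectors, the length of this mean is half the conditional second moment of the increment. The mean and the second moment are thus $O(|Y_t|^{-2})$.

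Stop at the first $t$ with $|Y_t|<(r+\rho t)/2$. Since $\sum_t(r+\rho t)^{-2}=O(1/r)$, Doob's inequality shows that $\sup_t|\hat Y_t-\hat Y_0|\to0$ in probability as $r\to\infty$.

*Step 2: the occupation measure.* Let $Y_0$ be uniform on $B_R$, with $R\ge1$. We claim that
$$\mathsf E\sum_{t\ge0}\psi(Y_t)\le C\int\psi\,d\mu\qquad\text{for all Borel }\psi\ge0, \tag{4.18}$$
with $C$ independent of $R$. The density of $Y_0$ is at most $C\langle z\rangle^{1-d}$. The densities of $Y_1,Y_2,\dots$ sum to $\gamma*\nu$, where $\nu$ is the expected occupation measure of $(Y_t+\rho\hat Y_t)_{t\ge0}$.

By (4.17) and the strong Markov property, $\nu$ gives each shell of width one mass at most
$$1+\sum_{n\ge1}\mathsf P(n\rho+\sqrt n\,N\le1)<\infty,$$
where $N$ is standard normal. Since $\nu$ is rotation invariant, $\nu(z+B_1)\le C\langle z\rangle^{1-d}$. Summing over a lattice covering of $X$ by unit balls gives $(\gamma*\nu)(z)\le C\langle z\rangle^{1-d}$. This proves (4.18).

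*Step 3: conclusion.* Fix $m>0$, $\delta<1/2$ and $s>r_0$, and keep $Y_0$ uniform on $B_R$. By Step 1, the probability that the walk starts in $\Lambda_{2\delta}$ but is not contained in $\Lambda_\delta\setminus B_s$ tends to zero as $R\to\infty$. Markov's inequality and (4.18) give
$$\limsup_{R\to\infty}\frac1{|B_R|}\int_{\Lambda_{2\delta}\cap B_R}(1-q_m)\,dx\le\frac Cm\int_{\Lambda_\delta\setminus B_s}D\,d\mu.$$
Let $s\to\infty$, using Lemma 4.15, and then let $\delta\downarrow0$. It follows that the mean of $q_m$ over $H\cap B_R$ tends to one. Since $m$ can be arbitrarily small, (2.7) holds.

In particular, $q_1>0$ on a set of positive measure. The transition density is positive and $D\le4\rho^2$, so $q_m(x)>0$ for every $x\notin S$ and $m\ge1+4\rho^2$. ∎

**4.19. Lemma.** *For every $\pi\in\Pi$ and $x\notin S$,*
$$\mathsf P^\pi_x\big(T=\infty,\text{ or some action before }T\text{ is not cheap}\big)\ge p(x).$$

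*Proof.* Modify $\pi$ by replacing each action that is not cheap with the action of a fixed conserving selector. The two policies can be coupled to agree until the first replacement. So it suffices to prove $\mathsf P(T=\infty)\ge p(x)$, where $\mathsf P$ is the law under the modified policy. We continue the process after $T$ with action zero.

Let $\mathsf Q$ be the law under which actions are drawn from the same policy kernels, but the state ignores them and follows the outward walk. Put
$$\Delta_t=a_t-\rho\hat x_t,\qquad\xi'_t=x_{t+1}-x_t-\rho\hat x_t.$$
On histories up to $x_n$, the density of $\mathsf Q$ with respect to $\mathsf P$ is
$$W_n=\exp\Big(-\sum_{t<n}\Delta_t\cdot\xi'_t-\frac12\sum_{t<n}|\Delta_t|^2\Big)\exp\Big(\sum_{t<n}|\Delta_t|^2\Big).$$
The first factor has mean one under $\mathsf Q$. On the event
$$E_n=\Big\{T>n,\ \sum_{t<n}D(x_t)\le m\Big\}$$
the second factor is at most $e^m$, because the actions are cheap. By the Cauchy–Schwarz inequality,
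$$q_m(x)^2\le\mathsf Q(E_n)^2\le\mathsf P(E_n)\,\mathsf E_{\mathsf Q}[W_n;E_n]\le e^m\,\mathsf P(T>n).$$
Let $n\to\infty$, divide by $e^m$, and take the supremum over $m$. ∎

### §4.4. Proofs of the results in §2 and §3

*Proof of Theorem 2.6.* Part (i) is contained in Lemma 4.6, and Lemma 4.16 gives the stated properties of $p$. A thrifty policy uses only cheap actions, so Lemma 4.19 gives $\mathsf P^\pi_x(T=\infty)\ge p(x)$. Together with (4.7), this proves (ii).

If $\pi$ were optimal at $x$, both terms on the right of (4.7) would vanish. Then $\pi$ would be thrifty at $x$, and (ii) would give $V(\pi,x)<V(x)$. This contradiction proves (iii). ∎

*Proof of Theorem 2.8.* On $\{T=\infty\}$ the path is almost surely unbounded. By Lemma 4.19, with probability at least
$$p(x)-\mathsf P^\pi_x\big(\sup_{t<T}|x_t|>R\big),$$
the policy takes an action that is not cheap at a point of $B_R$ before time $T$. The gap of that action exceeds $R^{-d-1}e^{-2\rho R}$, so (4.7) gives the first assertion.

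For the second, take $R=\kappa\log(1/\varepsilon)$ and note that $\varepsilon R^{d+1}e^{2\rho R}\to0$. ∎

*Proof of Proposition 2.9.* (i) For $R>r_0$, let $V_R$ be the value function with safe set $K\cap B_R$. Every successful path is bounded up to time $T$, so $V_R\uparrow V$.

The proof of Lemma 4.1 does not use boundedness of the cemetery, and so applies to this problem. Its safe set is bounded, so all policies terminate. By (4.2), a conserving selector $f_R$ attains $V_R$.

Extend $f_R$ by $-\rho\hat x$ outside $B_R$. By (4.4), the resulting walk returns to $B_R$ whenever it leaves. By Lemma 4.1 it therefore terminates in the original problem, and its success probability is at least $V_R$.

(ii) Take a conserving selector. It suffices to show that the limit in (4.2) is zero.

If $\alpha<1$, then $\sup_t\mathsf E|x_t|<\infty$. Since $|x_t|\to\infty$ on $\{T=\infty\}$, Fatou's lemma gives $T<\infty$ almost surely.

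If $\alpha>1$, then under any policy, reaching $O$ from $x$ requires
$$|x|\le r_0+\sum_{t\ge0}\alpha^{-t-1}(\rho+|\xi_t|).$$
The right side has finite mean, so $V(x)\to0$ as $|x|\to\infty$. The limit in (4.2) vanishes by bounded convergence. ∎

*Proof of Corollary 3.2.* Place the centers of $Z$ and $O$ at $z$ and $-z$. Let $H$ be any open half-space with $0\in\partial H$ and $z\in H$. Reflection moves each point of $H$ closer to $-z$ and farther from $z$, which gives the inequalities of Assumption 2.3(ii). They are not both equalities almost everywhere, because the center of $O$ is not on $\partial H$.

Since $V(f^\infty,\cdot)\le1-p$ off $S$, the mean of $V(f^\infty,\cdot)$ over $H\cap B_R$ tends to zero. Two such half-spaces with nearly opposite normals cover all but an arbitrarily small fraction of $B_R$. This proves the first assertion. The average of $V^\star$ tends to $\lambda$ by Theorem 2.6(i).

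For the last assertion, keep $r_0$ fixed as $Z$ shrinks, and let $\varepsilon>0$. By Lemma 4.5 there is $R>r_0$ such that the inward walk, started outside $B_R$, first enters $B_R$ outside $B_{r_0}$ with probability at least $1-\varepsilon$.

This walk visits $B_{r_0}$ infinitely often, and hence hits $O$ almost surely. Its probability of hitting $O$ at one of the times $1,\dots,n$ is continuous in the initial state on $\{r_0\le|x|\le R\}$. By Dini's theorem, for some $n$ this probability is at least $1-\varepsilon$ throughout that shell. The probability of visiting $Z$ at those times is at most $n|Z|$, because $\gamma\le1$.

Thus $\lambda\ge1-2\varepsilon-n|Z|$, with $n$ independent of $Z$. ∎

## 5. Conclusions and Future Work

The termination hypothesis in the existence theorem of Chatterjee, Cinquemani and Lygeros cannot be dropped for the Gaussian walk with controls in a ball in dimension at least two. For disjoint bounded convex sets of positive volume, an optimal policy never exists outside those sets. Existence returns if the coefficient $1$ of the state is replaced by any other nonnegative number.

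Three questions remain open here. The first concerns $d=1$, where the two ends of the line may carry different limiting values. The second concerns configurations that violate Assumption 2.3(ii), such as a ball inside a concentric shell, for which the reflected difference across every hyperplane through the center vanishes. The third is whether the constant $1/(2\rho)$ in Theorem 2.8 is the best possible.
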